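# Nonparametric Risk and Source Complexity of Multi-Task Learning with a Shared Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task kernel ridge regression usually couples tasks through one task matrix and one scalar kernel. Offset transfer learning instead relies on the differences between tasks being smooth. We ask how much of this smoothness a shared kernel can exploit when both the matrix and the kernel are chosen as well as possible. For every network of tasks with anisotropic Sobolev offsets, we determine the exact rate of graph penalties and show that it equals the rate of offset transfer along the best tree. General task matrices can be polynomially faster, yet with only three tasks they can be polynomially slower than the minimax rate. The number of data-rich tasks needed to reach a given rate is read from a zero-one matrix of cuts. It is the covering number for unrestricted estimators, the rank for a shared kernel, and the number of distinct nonzero rows for graph penalties. These numbers can be $2$, $d+1$ and $2^d$. The lower bounds hold under random design, for all bounded kernels, and under data-driven tuning.

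## 1 Introduction

When several related regression problems must be solved, data are often plentiful for a few of them and scarce for the rest. Wang *et al.* [2016] analyze two ways of sharing information. Multi-task kernel ridge regression (MT-KRR) fits all tasks jointly, with a reweighting matrix $\Lambda=\Omega\otimes\mathbf I$. Offset transfer fits a source and then fits the difference between target and source. They bound the stability of the first method, and the risk of the second over Sobolev ellipsoids whose smoothness may vary with the coordinate.

Placing the first method in the model of the second raises several questions. Is either method stronger? Is anything lost by taking $\Omega$ to be a graph penalty, as in all four examples of that paper? Is anything lost by the Kronecker form itself?

The questions become substantial when offsets are smooth in different directions. Suppose a target differs from one source by a function that is smooth in $x_2$, and from another by a function that is smooth in $x_1$. A good estimator borrows different frequencies from different sources. We show that no joint fit with a shared kernel can do this while also estimating the sources. Its rate is the one available from a single source.

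**Contribution.** We give exact rates on every task network for graph penalties, for offset transfer along trees, and for task matrices with bounded transfer coefficients. For unrestricted task matrices we give the exact rate under the best allocation of samples, and the exact number of sources required. We also show that on a chain of $T$ tasks, where two sources are enough in principle, a sum of $Q$ separable kernels needs $\lceil T/Q\rceil$ sources, up to an additive one.

## 2 Related Work

Offset transfer is studied in [Wang *et al.*, 2016; Du *et al.*, 2017]. For two tasks with isotropic smoothness, Lin and Reimherr [2024] obtain the minimax rate and adapt to it up to logarithms. Cai and Pu [2024] treat offsets close to polynomials, with several sources. The gaps found here vanish for isotropic smoothness (Section 5).

Task-matrix kernels and graph penalties are developed in [Evgeniou *et al.*, 2005], and Zhang and Yeung [2010] argue for matrices beyond graph Laplacians. For a given scalar kernel, Solnon [2013] compares multi-task and single-task oracle risks, Yousefi *et al.* [2018] prove fast upper bounds, and Meunier *et al.* [2024] prove saturation lower bounds. Our lower bounds also take the infimum over the kernel.

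Sums of separable kernels are known as linear models of coregionalization [Álvarez *et al.*, 2012]. A separable model transfers nothing between noiseless tasks on a common design [Bonilla *et al.*, 2007], and certain cokriging problems reduce to kriging a residual [Rivoirard, 2001]. Lemma A.1 is an elementary identity of the same kind. Li and Kontar [2020] count the latent functions needed to represent independent groups of outputs. We know of no earlier result that converts such structural restrictions into exact rates over all kernels.

Dimension counting is a familiar source of lower bounds for kernels [Kamath *et al.*, 2020]. Here the dimensions are those of the task space. Our least squares analysis uses matrix concentration as in [Cohen *et al.*, 2013].

## 3 Risk Analysis of Multi-Task Kernel Ridge Regression

Proofs are given in the appendix.

### 3.1 Model

Task $t\in[T]=\{1,\dots,T\}$ has data $y_{ti}=f_t(x_{ti})+\xi_{ti}$ for $i\le n_t$. The inputs are uniform on $[0,1]^d$, the noise is standard normal, and all these variables are independent. Tasks are numbered so that $n_1\ge\dots\ge n_T$, and $m=\sum_t n_t$. We let $n_T\to\infty$ with $n_1\le n_T^\Gamma$ for an arbitrary fixed $\Gamma$.

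Let $\{\varphi_\alpha\}_{\alpha\in\mathbb N_0^d}$ be the tensor cosine basis. For $\rho\in(0,\infty)^d$ put $\kappa_\rho^2(\alpha)=\sum_i\alpha_i^{2\rho_i}$ and

$$\mathcal F_\rho=\Big\{g:\sum_\alpha\kappa_\rho^2(\alpha)\langle g,\varphi_\alpha\rangle^2\le1,\ \|g\|_\infty\le1\Big\}.$$

A *network* is a graph on $\{0,1,\dots,T\}$ that contains all edges $\{0,t\}$ and has a smoothness vector $\rho_e$ on each edge $e$. With $f_0\equiv0$, define

$$\mathcal F=\{f=(f_1,\dots,f_T): f_s-f_t\in\mathcal F_{\rho_e}\text{ for every edge }e=\{s,t\}\}.$$

Edges at $0$ describe the functions, and the other edges describe offsets. The model of [Wang *et al.*, 2016] corresponds to $T=2$.

The loss is $\|\hat f-f\|^2=\sum_t\|\hat f_t-f_t\|_2^2$. For a class $\mathcal A$ of estimators, write

$$\mathcal R(\mathcal A)=\inf_{\hat f\in\mathcal A}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

Constants may depend on the network, on $\Gamma$ and on the class, but not on the sample sizes.

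### 3.2 Formulation and Objective

MT-KRR with loss weights $w_t>0$ is

$$\hat f=\arg\min_g\sum_t w_t\sum_i\big(y_{ti}-g_t(x_{ti})\big)^2+\|g\|_K^2,\tag{1}$$

$$K\big((s,x),(t,x')\big)=\sum_{q=1}^Q(M_q)_{st}\,k_q(x,x').$$

Here the $M_q$ are positive semidefinite matrices and the $k_q$ are bounded measurable kernels. All of them, and the weights, may depend on the network and the sample sizes. The choice $\Lambda=\Omega\otimes\mathbf I$ is $Q=1$ with $M=\Omega^{-1}$. We consider three classes.

**(a) Graph penalties, $\mathcal G$.** Here $Q=1$, and $\Omega$ is positive definite with

$$v^\top\Omega v=\sum_{0\le s<t\le T}\lambda_{st}(v_s-v_t)^2,\qquad v_0=0,\quad\lambda_{st}\ge0 .$$

This includes the independent, central+offset, pairwise and temporal penalties.

**(b) Bounded transfer coefficients, $\mathcal B_L$.** Here $Q=1$, $M$ is positive definite, and $\|M_{PR}M_{RR}^{-1}\|\le L$ for every split $R=\{1,\dots,j-1\}$, $P=\{j,\dots,T\}$. These are the coefficients with which $M$ predicts smaller tasks from larger ones. Their signs are free, and the condition number of $M$ is unrestricted.

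**(c) All sums of $Q$ separable kernels, $\mathcal S_Q$.** No further restriction is imposed.

### 3.3 Cut Exponents

For nonempty $U\subseteq[T]$, let $\mathbf 1_U\in\mathbb R^T$ be its indicator and $\partial U$ the set of edges with exactly one end in $U$. We say that $U$ *separates* two vertices if it contains exactly one of them.

**Definition 3.1.** *Set*

$$\omega(U)=\sum_{i=1}^d\ \min_{e\in\partial U}\frac1{\rho_{e,i}},\qquad V_\ell=\operatorname{span}\{\mathbf 1_U:\omega(U)\ge\ell\},$$

*and, for $t\in[T]$,*

$$\begin{aligned}
a_t&=\max\{\omega(U):\min U=t\},\\
b_t&=\max\{\ell:\text{some vector of }V_\ell\text{ has its first nonzero entry at }t\},\\
c_t&=\min_{0\le s<t}\ \max\{\omega(U):U\text{ separates }s\text{ and }t\}.
\end{aligned}$$

*For a positive vector $\chi$, let $\psi(\chi)=\max_t n_t^{-2/(2+\chi_t)}$.*

The number $\omega(U)$ measures how rough a function can be if it is added to exactly the tasks in $U$.

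We have $a_t\le b_t\le c_t$. The first inequality follows by considering $\mathbf 1_U$. For the second, if $\ell>c_t$, then some $s<t$ has $v_t=v_s$ for all $v\in V_\ell$.

Echelon form gives $\dim V_\ell=\#\{t:b_t\ge\ell\}$. Hence the decreasing rearrangement $b^\downarrow$ of $b$ does not depend on how the tasks are numbered.

### 3.4 Risk Bounds under Different Penalties

Our benchmark is a routine extension of classical series estimation [Tsybakov, 2009].

**Proposition 3.2.** *The minimax risk over all estimators is of order $\psi(a)$.*

The main results describe the three classes.

**Theorem 3.3.** *$\mathcal R(\mathcal G)\asymp\psi(c)$.*

**Theorem 3.4.** *For every sufficiently large fixed $L$, $\mathcal R(\mathcal B_L)\asymp\psi(b)$.*

**Theorem 3.5.** *For every $t$ with $Q(t-1)<T$,*

$$\mathcal R(\mathcal S_Q)\gtrsim n_t^{-2/(2+\ell)},\qquad \ell=b^\downarrow_{Q(t-1)+1}.$$

*In particular, $\psi(b^\downarrow)\lesssim\mathcal R(\mathcal S_1)\lesssim\psi(b)$. Every network has a numbering with $b=b^\downarrow$. Thus $\psi(b^\downarrow)$ is the exact rate of $\mathcal S_1$ when the given sample sizes are allocated to the tasks in the best way.*

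The upper bounds use equal loss weights. The lower bounds persist when the kernel, matrix and weights are selected from the data.

**Theorem 3.6.** *There is $\delta_0>0$, depending only on the network, with the following property. Fix any list of at most $\exp(n_T^{\delta_0})$ estimators from one of the three classes. For some $f\in\mathcal F$, with probability $1-o(1)$, every estimator on the list has loss at least a constant times the lower bound for that class.*

**Remark.** Theorem 3.6 covers cross-validation and marginal likelihood over any grid of this size. It even covers selection by an oracle that knows $f$.

## 4 Bounds on Transfer Learning

### 4.1 Offset Transfer along a Tree

Give each task a parent $\pi(t)\in\{0,\dots,t-1\}$. Starting from $\hat f_0=0$, set $\hat f_t=\hat f_{\pi(t)}+\hat g_t$. Here $\hat g_t$ is any linear smoother, such as a series estimator or KRR, applied to the pairs $(x_{ti},\,y_{ti}-\hat f_{\pi(t)}(x_{ti}))$. Let $\mathcal T$ be the class of these estimators.

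**Theorem 4.1.** *$\mathcal R(\mathcal T)\asymp\psi(c)$.*

Offset transfer and graph-penalized MT-KRR therefore have the same best rate on every network, at all the sample sizes considered.

### 4.2 The Number of Sources

Fix $\ell>0$ and $\Gamma\ge1+\max_U\omega(U)/2$. We may choose some tasks as *sources*, which receive $\lfloor n^\Gamma\rfloor$ samples. The others receive $n$. How many sources are needed for risk $O(n^{-2/(2+\ell)})$?

Call $U$ *hard* if $\omega(U)>\ell$. Let $H$ be the matrix whose columns are the indicators of the hard sets.

**Theorem 4.2.** *The minimum number of sources is given by the middle column of Table 1. The class $\mathcal S_Q$ needs at least $\operatorname{rank}(H)/Q$ sources.*

| Method | Sources needed | Example (c) below |
|---|---|---|
| Any estimator | fewest tasks meeting every hard set | $2$ |
| Shared kernel, $\mathcal S_1$ | rank of $H$ | $d+1$ |
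| Graph penalty $\mathcal G$, or tree transfer $\mathcal T$ | number of distinct nonzero rows of $H$ | $2^d$ |

Table 1: Source complexity. With fewer sources the risk is larger by a power of $n$, however large $\Gamma$ is.

## 5 Examples

In (b), (c) and (e), fix $\nu>\tau>0$ and give all edges at $0$ smoothness $(\tau,\dots,\tau)$.

**(a) Cases without a gap.** Suppose each edge is isotropic, with scalar smoothness $\rho_e$. Then $\omega(U)=\min_{e\in\partial U}d/\rho_e$. Consider the component of $t$ formed by the edges with $d/\rho_e\le a_t$. It contains a vertex $s<t$, since otherwise it would be a set $U$ with $\min U=t$ and $\omega(U)>a_t$. Every set separating $s$ and $t$ cuts one of these edges, so $c_t\le a_t$. All the methods are then minimax.

The same holds for $T=2$ when both functions have the same smoothness vector, because $c_1=a_1$ and $\omega(\{1\})=\omega(\{2\})$.

**(b) Complementary sources.** Let $d=2$. Join target $3$ to source $1$ with smoothness $(\tau,\nu)$ and to source $2$ with smoothness $(\nu,\tau)$. Then $a_3=2/\nu$, while $b_3^\downarrow=c_3=1/\tau+1/\nu$.

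For $\tau=1$ and $\nu=4$, the minimax rate is $n^{-4/5}$ and the best shared kernel achieves exactly $n^{-8/13}$. As $\tau\to0$ and $\nu\to\infty$, the two exponents tend to $1$ and $0$.

**(c) Factorial design.** Index the tasks by $\{0,1\}^d$, with $d\ge2$. Switching factor $i$ adds an offset with smoothness $\tau$ in $x_i$ and $\nu$ in the other coordinates. Take $\ell=d/\nu$.

A set that cuts edges in two directions has $\omega=\ell$. So the hard sets are the whole cube and its $2d$ facets. Two opposite corners meet them all, their indicators span the affine functions, and they distinguish all corners. This gives the last column of Table 1.

The advantage of a general matrix is that it can penalize contrasts such as $f_{11}-f_{10}-f_{01}+f_{00}$, which are smoother than any pairwise difference.

**(d) Temporal chain.** Let $d=2$ and $T\ge3$. Give the edges at $0$ smoothness $(1,1)$, and join times $t$ and $t+1$ with smoothness $(T/t,\ T/(T-t))$. Take $\ell=1-1/T$.

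Cutting one chain edge gives $\omega=1$, and cutting more gives $\omega\le\ell$. The hard sets are therefore the initial and final segments. The two endpoints suffice as sources, but a shared kernel needs all $T$ tasks to be sources. Additional kernels help as follows.

**Proposition 5.1.** *On this chain, the number of sources needed by $\mathcal S_Q$ lies between $\lceil T/Q\rceil$ and $1+\lceil(T-1)/Q\rceil$.*

**(e) A redundant source.** In (b), rename the target $4$ and add a source $3$ joined only to $0$ and to source $1$, the latter with smoothness $(2\nu,2\nu)$. Since $\mathbf 1_{\{4\}}=\mathbf 1_{\{2,4\}}-\mathbf 1_{\{2\}}$, we still have $b_4\ge1/\tau+1/\nu$. So $\mathcal B_L$ gains nothing. Unbounded coefficients, however, can use the extra task.

**Proposition 5.2.** *On this network, for large $\Gamma$, some estimator in $\mathcal S_1$ has loss $O_P(n^{-2/(2+2/\nu)})$, uniformly over $\mathcal F$.*

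The lower bound $\psi(b)$ in Theorem 3.6 therefore cannot be extended to all task matrices.

## 6 Conclusion

Under smooth offsets, graph penalties match offset transfer along a tree, and a shared kernel is limited by the rank of the hard cuts. Both restrictions can cost a power of the sample size when offsets are smooth in different directions.

Our results concern a fixed network and the total loss of one joint fit, and the upper bounds use known smoothness. For unrestricted matrices and allocations with $b\ne b^\downarrow$, we have only the two bounds of Theorem 3.5. The exact rate in that case remains open.

## Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm, $X$ for the inputs, and $\mathbf e_t$ for the unit vectors, with $\mathbf e_0=0$. Put $r_i(U)=\min_{e\in\partial U}1/\rho_{e,i}$.

### A.1 Two Lemmas for Lower Bounds

Fix $j\in[T]$. Let $R=\{1,\dots,j-1\}$, $P=\{j,\dots,T\}$ and $n=\sum_{t\in P}n_t\asymp n_j$.

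Let $z\in\mathbb R^T$ be a deterministic unit vector. An estimator has *residual form with contrast $z$* if

$$\hat f=\check f+\Psi(r,X,\xi_R),\qquad r=\big(y_{ti}-\check f_t(x_{ti})\big)_{t\in P,\,i\le n_t}.$$

Here $\Psi$ is measurable, $\check f$ is linear in $y_R$ with coefficients depending only on $X_R$, and $z^\top\check f\equiv0$ for all labels.

**Lemma A.1.** *Estimator (1) has residual form with any unit $z$ orthogonal to all $M_q\mathbf e_s$, $s\in R$. An estimator in $\mathcal T$ has residual form with $z\propto\mathbf e_j-\mathbf e_{\pi(j)}$.*

*Proof.* Let $\check f$ minimize (1) with the terms of $P$ removed. By the representer theorem, each $\check f(x)$ lies in the span of the $M_q\mathbf e_s$, $s\in R$. So $z^\top\check f\equiv0$. Substituting $g=\check f+h$ turns (1), up to an additive constant, into

$$\sum_{t\in R}w_t\sum_i h_t(x_{ti})^2+\|h\|_K^2+\sum_{t\in P}w_t\sum_i\big(r_{ti}-h_t(x_{ti})\big)^2 .$$

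Its minimizer depends only on $r$ and $X$.

For a tree, put $\check f_t=\hat f_t$ for $t<j$ and $\check f_t=\check f_{\pi(t)}$ for $t\ge j$. By induction on $t$, the difference $\hat f_t-\check f_t$ depends only on $r$ and $X$. ∎

**Lemma A.2.** *Fix $\ell,\theta>0$ and a family $\mathcal U$ of sets with $\omega(U)\ge\ell$. Consider at most $\exp(n^{\ell/(4+2\ell)})$ estimators. Suppose that, for $f$ of the form $\sum_{U\in\mathcal U}\mathbf 1_Ug_U$, each has residual form with its own contrast $z$, and that $\max_{U\in\mathcal U}|z^\top\mathbf 1_U|\ge\theta$. Then for some $f\in\mathcal F$, with probability $1-o(1)$, all have loss $\gtrsim n^{-2/(2+\ell)}$.*

*Proof.* **Prior.** Let $N=\delta n^{1/(2+\ell)}$ for a small constant $\delta$, and let $D=\lceil N^\ell\rceil$. For large $n$, the box $\{\alpha:\alpha_i\le N^{r_i(U)}\text{ for all }i\}$ contains a set $A_U$ of $D$ indices. Draw

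$$f=\sum_{U\in\mathcal U}\mathbf 1_Ug_U,\qquad g_U=\sum_{\alpha\in A_U}\zeta_{U,\alpha}\varphi_\alpha,\qquad\zeta_{U,\alpha}\overset{iid}\sim\mathcal N(0,1/n).$$

With probability $1-o(1)$, all $|\zeta_U|^2\le2D/n$. For $e\in\partial U$ we then have

$$\sum_\alpha\kappa_{\rho_e}^2(\alpha)\zeta_{U,\alpha}^2\le dN^2\cdot 2D/n\le4d\delta^{2+\ell}\le4^{-T}.$$

On the same event, $g_U$ has a Lipschitz constant polynomial in $n$. Each $g_U(x)$ is Gaussian with variance at most $2^dD/n\asymp n^{-2/(2+\ell)}$. A union bound over a grid of polynomial size gives $\|g_U\|_\infty\le2^{-T}$ with probability $1-o(1)$. The offset on an edge $e$ is a signed sum of the $g_U$ with $e\in\partial U$. Hence $f\in\mathcal F$ with probability $1-o(1)$.

**Reduction.** Work under the untruncated prior. Fix one estimator and a set $U$ with $|z^\top\mathbf 1_U|\ge\theta$. Condition on $X_R$, $\xi_R$ and all $\zeta_{U'}$ with $U'\ne U$. Then $f-\check f=G\zeta_U+h$ for a fixed linear map $G$ and a fixed $h$.

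Since $z^\top\check f\equiv0$, we have $z^\top G\zeta_U=(z^\top\mathbf 1_U)g_U$. Therefore $\|G\zeta_U\|\ge\theta|\zeta_U|$.

Let $E_1,\dots,E_D$ be an orthonormal basis of the range of $G$. The coordinate vector $u$ of $G\zeta_U$ is Gaussian with covariance $\succeq(\theta^2/n)I$. Up to known shifts, the residuals are

$$p_{ti}^\top u+\xi_{ti},\qquad p_{ti}=\big(E_{l,t}(x_{ti})\big)_{l\le D},\qquad t\in P.$$

The $p_{ti}$ are independent of each other and of $u$, and $\mathbb E|p_{ti}|^2\le D$. Projecting $\Psi-h$ onto the range of $G$ gives $\|\hat f-f\|\ge|\hat u-u|$, where $\hat u$ is a function of these residuals and $X_P$.

**Information.** Put $Z=\sum_{t\in P,\,i}\min\{|p_{ti}|^2/(32n),1\}$. Its terms are independent and lie in $[0,1]$, and $\mathbb EZ\le D/32$. Hence

$$\Pr(Z>D/4)\le\exp\big(-D/4+(\mathrm e-1)D/32\big)\le \mathrm e^{-D/8}.$$

If $Z\le D/4$, at most $D/4$ vectors have $|p_{ti}|^2\ge32n$, and the others have total squared length at most $8nD$. So $\sum p_{ti}p_{ti}^\top$ has at most $D/2$ eigenvalues above $32n$.

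The Gaussian posterior of $u$ therefore has at least $D/2$ principal variances of at least $\sigma^2=1/(n(32+\theta^{-2}))$. Each of these directions contributes a factor of at most $2^{-1/2}$ to the posterior mean of $\exp(-|\hat u-u|^2/(2\sigma^2))$. By Markov's inequality, on $\{Z\le D/4\}$,

$$\Pr\big(|\hat u-u|^2\le\sigma^2D/16\ \big|\ r,X\big)\le \mathrm e^{D/32}\,2^{-D/4}\le \mathrm e^{-D/8}.$$

**Conclusion.** Each estimator has loss above $\sigma^2D/16\asymp n^{-2/(2+\ell)}$, except with probability $2\mathrm e^{-D/8}$. There are $\mathrm e^{o(D)}$ estimators. So with probability $1-o(1)$, all have such a loss and $f\in\mathcal F$. Averaging over the prior yields a fixed $f$. ∎

### A.2 The Lower Bounds

In each case we check the contrast condition of Lemma A.2, and then take the worst $j$. The same argument proves Theorem 3.6, with $\delta_0=\min_U\omega(U)/(4+2\omega(U))$.

Unless stated otherwise, $\mathcal U=\{U:\omega(U)\ge\ell\}$. Its indicators span $V_\ell$, so by equivalence of norms there is $\theta_0>0$ with

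$$\max_{U\in\mathcal U}|z^\top\mathbf 1_U|\ge\theta_0|z^\top v|\quad\text{for all }z\text{ and all unit }v\in V_\ell.\tag{2}$$

**All estimators, $\ell=a_j$.** Take $\mathcal U=\{U\}$ with $\min U=j$ and $\omega(U)=a_j$. Then $y_R=\xi_R$, so every estimator has residual form with $\check f=0$ and $z=\mathbf e_j$.

**Class $\mathcal S_Q$, $\ell=b^\downarrow_{Q(j-1)+1}$.** Here $\dim V_\ell>Q|R|$. Some unit $z\in V_\ell$ is therefore orthogonal to all $M_q\mathbf e_s$, $s\in R$. Apply (2) with $v=z$.

**Class $\mathcal B_L$, $\ell=b_j$.** Let $A=M_{PR}M_{RR}^{-1}$. For any $u\in\mathbb R^P$, the vector $z(u)=(-A^\top u,u)$ is orthogonal to all $M\mathbf e_s$, $s\in R$. Choose a unit $v\in V_\ell$ that vanishes on $R$. Then $z(v_P)^\top v=1$ and $|z(v_P)|\le1+L$. Normalize and apply (2).

**Class $\mathcal G$, $\ell=c_j$.** Block inversion gives $A=-\Omega_{PP}^{-1}\Omega_{PR}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $A\ge0$ and $\mathbf 1-A\mathbf 1=\Omega_{PP}^{-1}(\Omega\mathbf 1)_P\ge0$.

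So $z(\mathbf e_j)=\sum_{s=0}^{j-1}p_s(\mathbf e_j-\mathbf e_s)$ for a probability vector $p$, and its norm is at most $\sqrt2$. Choose $s$ with $p_s\ge1/T$, and a set $U$ separating $s$ and $j$ with $\omega(U)\ge c_j$. All nonzero terms of

$$z(\mathbf e_j)^\top\mathbf 1_U=\sum_{s'=0}^{j-1}p_{s'}\big(\mathbf 1_U(j)-\mathbf 1_U(s')\big)$$

have the same sign. Its absolute value is thus at least $1/T$.

**Class $\mathcal T$, $\ell=c_j$.** Use the same argument with $p_{\pi(j)}=1$. ∎

### A.3 Approximation and Series Estimators

Fix $\varepsilon\in(0,1)$. Call an edge $e$ *tight at $\alpha$* if $\kappa_{\rho_e}(\alpha)>1/\varepsilon$. In the graph of tight edges, let $\mathcal P_\alpha$ be the set of components that do not contain $0$. Let $B_U$ be the set of $\alpha$ at which no edge of $\partial U$ is tight. Such indices satisfy $\alpha_i\le\varepsilon^{-r_i(U)}$, so

$$|B_U|\le2^d\varepsilon^{-\omega(U)},\qquad U\in\mathcal P_\alpha\ \Rightarrow\ \alpha\in B_U.\tag{3}$$

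Define $\bar f$ by $\langle\bar f_t,\varphi_\alpha\rangle=\langle f_s,\varphi_\alpha\rangle$, where $s$ is the smallest vertex in the component of $t$ at $\alpha$. Each offset has squared coefficient mass at most $\varepsilon^2$ on the indices where its edge is tight. Cauchy–Schwarz along tight paths gives

$$\|f-\bar f\|^2\le C\varepsilon^2 .\tag{4}$$

Note also that $\varepsilon^2=\psi(\chi)$ implies $\varepsilon^{-\chi_t}\le n_t\varepsilon^2$ for all $t$.

**Upper bound in Proposition 3.2.** Take $\varepsilon^2=\psi(a)$. In the definition of $\bar f$, replace $\langle f_s,\varphi_\alpha\rangle$ by $n_s^{-1}\sum_iy_{si}\varphi_\alpha(x_{si})$ for $s\ge1$. The result is unbiased for $\bar f$. By (3), its total variance is at most $C\sum_U|B_U|/n_{\min U}\le C\varepsilon^2$. ∎

**Upper bound in Theorem 4.1.** Take $\varepsilon^2=\psi(c)$, and let $\pi(t)$ attain the minimum defining $c_t$. Use the series estimator on $S_t=\bigcup_{\omega(U)\le c_t}B_U$. Then $|S_t|\le Cn_t\varepsilon^2$, and $\bar f_t-\bar f_{\pi(t)}$ has all its coefficients in $S_t$.

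Let $\Pi_t$ project onto these indices, and put $h=f_t-\hat f_{\pi(t)}$. Given the earlier tasks, the risk of $\hat f_t$ is at most

$$\|h-\Pi_th\|_2^2+2^d|S_t|(1+\|h\|_2^2)/n_t\le C\varepsilon^2+C\|\hat f_{\pi(t)}-f_{\pi(t)}\|_2^2 .$$

Induction on $t$ finishes the proof. ∎

### A.4 An Upper Bound for MT-KRR

**Lemma A.3.** *Let $m^{-1/2}\le\varepsilon\le m^{-1/C}$, and let $S_1,\dots,S_T$ be index sets with $|S_t|\le Cn_t\varepsilon^2$. For each $\alpha$, let $v_{\alpha1},\dots,v_{\alpha T}$ be the columns of a unit lower triangular matrix with entries bounded by $C$. Suppose*

$$\mathbf 1_U\in\operatorname{span}\{v_{\alpha t}:\alpha\in S_t\}\quad\text{for all }\alpha\text{ and }U\in\mathcal P_\alpha.\tag{5}$$

*Put $\phi_{\alpha t}=v_{\alpha t}\varphi_\alpha$ and $\eta=m^{-6}$. Let*

$$K=\sum_{\alpha\in\bigcup_s S_s}\ \sum_t\mu_{\alpha t}\,\phi_{\alpha t}\otimes\phi_{\alpha t},$$

*where $\eta^{-1}\le\mu_{\alpha t}\le\eta^{-2T}$ if $\alpha\in S_t$, and $0<\mu_{\alpha t}\le\eta$ otherwise. Then (1) with $w_t=1$ has risk $O(\varepsilon^2)$ on $\mathcal F$.*

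*Proof.* Call $\phi_{\alpha t}$ *active* if $\alpha\in S_t$. Let $\mathcal H_j$ be the span of the active features with $t\le j$. By (5), $\bar f\in\mathcal H_T$. For $g=\sum\beta_{\alpha t}\phi_{\alpha t}$, triangularity gives

$$|\beta_{\cdot t}|^2\le C\sum_{s\le t}\|g_s\|_2^2\le\frac C{n_t}\sum_{s\le t}n_s\|g_s\|_2^2,\qquad\|g\|^2\le C|\beta|^2.\tag{6}$$

**Design.** For $g\in\mathcal H_j$ and $t\le j$, (6) yields

$$g_t(x)^2\le C\sum_{s\le t}|S_s||\beta_{\cdot s}|^2\le C\varepsilon^2\sum_{s\le j}n_s\|g_s\|_2^2 .$$

We use the matrix Chernoff bound [Tropp, 2012, Theorem 1.1]. If independent positive semidefinite $p\times p$ matrices have norm at most $B$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $p\,\mathrm e^{-1/(8B)}$.

Let $\mathcal E_j$ be the event that, for every $k\le j$ and $g\in\mathcal H_k$,

$$\sum_{t\le k}|g_t(X_t)|^2\ge\tfrac12\sum_{t\le k}n_t\|g_t\|_2^2.\tag{7}$$

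This event depends only on $X_1,\dots,X_j$. The Chernoff bound gives $\Pr(\mathcal E_T^c)\le Cm\exp(-1/(C\varepsilon^2))$, which decays faster than any power of $m$.

**Least squares.** On $\mathcal E_T$, let $\tilde f$ be the least squares fit in $\mathcal H_T$. It is the sum of $\bar f$, the fit to the noise, and the fit to $\Delta=f-\bar f$.

By (6) and (7), the Gram form dominates $C^{-1}\sum_tn_t|\beta_{\cdot t}|^2$. So the fit to the noise has conditional mean squared norm at most $C\sum_t|S_t|/n_t\le C\varepsilon^2$.

For $\Delta$ we add one task at a time. Put $J_j(g)=\sum_{t\le j}|(g_t-\Delta_t)(X_t)|^2$. On $\mathcal E_j$, let $u^j$ minimize $J_j$ over $\mathcal H_j$, with $u^0=0$. The features added at step $j$ vanish on earlier tasks, so $u^{j-1}$ also minimizes $J_{j-1}$ over $\mathcal H_j$. In particular, $J_j(u^j)\ge J_{j-1}(u^{j-1})$. By (6), (7) and Pythagoras,

$$C^{-1}n_j\|u^j-u^{j-1}\|^2\le J_j(u^{j-1})-J_j(u^j)\le\big|(u^{j-1}_j-\Delta_j)(X_j)\big|^2 .$$

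The inputs $X_j$ are independent of $u^{j-1}$ and $\mathcal E_{j-1}$. Taking expectations and using (4),

$$\mathbb E\,1_{\mathcal E_j}\|u^j\|^2\le C\,\mathbb E\,1_{\mathcal E_{j-1}}\|u^{j-1}\|^2+C\varepsilon^2 .$$

Hence $\mathbb E\,1_{\mathcal E_T}\|\tilde f-f\|^2\le C\varepsilon^2$.

**Ridge.** Estimator (1) is ridge regression with penalty $\sum\beta_{\alpha t}^2/\mu_{\alpha t}$. Split it into active and inactive parts, $\hat f=\hat f'+\hat f''$. Comparing the objective with its value at zero gives

$$|y-\hat f(X)|\le|y|,\qquad|\hat\beta''|^2\le\eta|y|^2,\qquad|\hat\beta|^2\le\eta^{-2T}|y|^2 .$$

There are $O(m)$ uniformly bounded features, so $|\hat f''(X)|\le Cm\sqrt\eta\,|y|$.

On $\mathcal E_T$, the coefficients of $\tilde f$ have norm at most $C|y|$. Comparing the objective with its value at $\tilde f$ gives $|y-\hat f(X)|^2\le|y-\tilde f(X)|^2+C\eta|y|^2$. Therefore

$$|(\hat f'-\tilde f)(X)|^2=|y-\hat f'(X)|^2-|y-\tilde f(X)|^2\le Cm^{-2}|y|^2 .$$

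By (6) and (7), $\|\hat f-\tilde f\|^2\le Cm^{-2}|y|^2$. Since $\mathbb E[|y|^2\mid X]\le2m$, this contributes $O(1/m)=O(\varepsilon^2)$.

Outside $\mathcal E_T$, the bound on $|\hat\beta|$ makes the conditional risk polynomial in $m$. That event therefore contributes $o(\varepsilon^2)$. ∎

### A.5 Completion of Theorems 3.3–3.5 and 4.2

Suppose $v_1,\dots,v_T$ are the columns of a fixed unit lower triangular matrix $W$, and that a positive vector $\chi$ satisfies

$$\mathbf 1_U\in\operatorname{span}\{v_t:\chi_t\ge\omega(U)\}\quad\text{for every }U.\tag{8}$$

Take $\varepsilon^2=\psi(\chi)$ and $S_t=\bigcup\{B_U:\omega(U)\le\max_{s\ge t}\chi_s\}$. These sets decrease with $t$. By (3) they satisfy (5), and $|S_t|\le C\max_{s\ge t}n_s\varepsilon^2=Cn_t\varepsilon^2$. With $S_{T+1}=\emptyset$, set

$$M=\sum_t\eta^{2t-1}v_tv_t^\top,\qquad k(x,x')=\sum_j\eta^{-2j}\sum_{\alpha\in S_j\setminus S_{j+1}}\varphi_\alpha(x)\varphi_\alpha(x').\tag{9}$$

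For $\alpha\in S_j\setminus S_{j+1}$ this gives $\mu_{\alpha t}=\eta^{2(t-j)-1}$. Lemma A.3 applies, and the risk is $O(\psi(\chi))$.

**Theorem 3.3.** Let $\pi(t)$ attain the minimum defining $c_t$. Let $v_t$ be the indicator of $t$ together with its descendants. The coefficient of $v_t$ in a vector $u$ is $u_t-u_{\pi(t)}$. For $u=\mathbf 1_U$ it is nonzero only if $\omega(U)\le c_t$, so (8) holds with $\chi=c$. Moreover,

$$u^\top M^{-1}u=\sum_t\eta^{1-2t}(u_t-u_{\pi(t)})^2,$$

which is a graph penalty. ∎

**Theorem 3.4.** Choose $v_t\in V_{b_t}$ whose first nonzero entry is a $1$ at position $t$. The vectors $\{v_t:b_t\ge\ell\}$ are independent, lie in $V_\ell$, and number $\dim V_\ell$. They form a basis, so (8) holds with $\chi=b$. Finally, $M_{PR}M_{RR}^{-1}=W_{PR}W_{RR}^{-1}$, which does not depend on $\eta$. ∎

**Theorem 3.5.** The upper bound follows from Theorem 3.4. The basis just constructed shows that $V_\ell$ projects isomorphically onto the coordinates $\{t:b_t\ge\ell\}$. Renumber the tasks by decreasing $b_t$. For every $\ell$ these coordinates now come first, so they are the leading positions of $V_\ell$. The new exponent vector is $b^\downarrow$. ∎

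**Theorem 4.2.** Sources come first in the numbering, and they contribute $O(1/n)$ to each $\psi$. So $\psi(\chi)=O(n^{-2/(2+\ell)})$ exactly when $\chi_t\le\ell$ for every non-source $t$.

- For $\chi=a$, this says that every hard set contains a source.
- For $\chi=b^\downarrow$, it says that there are at least $\#\{t:b_t>\ell\}=\operatorname{rank}H$ sources. The numbering in Theorem 3.5 attains this count.
- For $\chi=c$, it says that the row of each non-source is zero or repeats an earlier row. Equivalently, every nonzero row occurs among the sources.

For $\mathcal S_Q$ with $r$ sources and $Qr<\operatorname{rank}H$, apply Theorem 3.5 with $t=r+1$. ∎

### A.6 Proof of Proposition 5.1

The lower bound follows from Theorem 4.2, since $\operatorname{rank}H=T$.

For the upper bound, place sources at times $1,1+Q,1+2Q,\dots$ and at $T$. For each $q\le Q$, delete the $q$-th edge between each pair of consecutive sources, or the last edge if there are fewer than $q$. Each resulting piece contains exactly one source $s$. Let $v_s^q$ be its indicator, and let $v_t^q=\mathbf e_t$ for non-sources $t$. With sources numbered first, these vectors form a unit lower triangular matrix.

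Put $\varepsilon=n^{-1/(2+\ell)}$. Use the index set $S=\bigcup_{\omega(U)\le\ell}B_U$ for non-sources and $S'=\bigcup_UB_U$ for sources. By (3) and the choice of $\Gamma$, they have the sizes required in Lemma A.3.

All edges at $0$ are tight together, so $\mathcal P_\alpha$ is either empty or a partition of the chain into intervals. If $\alpha\notin S$, there are at most two intervals, because an interior interval has $\omega\le\ell$. When there are two, choose $q(\alpha)$ so that the edge between them is deleted. In all other cases put $q(\alpha)=1$. Then (5) holds with $v_{\alpha t}=v_t^{q(\alpha)}$.

Lemma A.3 now applies to

$$M_q=\eta\sum_{\text{sources }s}v_s^q(v_s^q)^\top+\eta^3\sum_{\text{other }t}\mathbf e_t\mathbf e_t^\top,\qquad k_q=\sum_{\alpha\in S':\,q(\alpha)=q}\mu_\alpha\,\varphi_\alpha\otimes\varphi_\alpha,$$

with $\mu_\alpha=\eta^{-4}$ on $S$ and $\mu_\alpha=\eta^{-2}$ on $S'\setminus S$. ∎

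### A.7 Proof of Proposition 5.2

Put $\varepsilon=n^{-1/(2+2/\nu)}$. Take the integer points of the boxes

$$S_1=S_2=[0,\varepsilon^{-1/\tau}]^2,\qquad S_3=[0,\varepsilon^{-1/\nu}]\times[0,\varepsilon^{-1/\tau}],\qquad S_4=[0,\varepsilon^{-1/\nu}]^2,$$

with projections $\Pi_t$. Choose $\Gamma$ so that $|S_1|/n_1=O(\varepsilon^4)$. Let

$$v_1=(1,0,1-\varepsilon,0),\quad v_2=(0,1,\varepsilon,1),\quad v_3=(0,0,1,1/\varepsilon),\quad v_4=\mathbf e_4 .$$

First consider the sequential estimator $\sum_tv_t\hat g_t$, where $\hat g_t$ is the least squares fit on $S_t$ to the current residuals of task $t$. By the matrix Chernoff bound, the four normalized Gram matrices are $\succeq I/2$ with probability $1-o(1)$.

If $h$ is the residual function at step $t$, the normal equations for $\hat g_t-\Pi_th$ have a centered right side. Computing its variance gives

$$\|\hat g_t-\Pi_th\|_2^2=O_P\big(|S_t|(1+\|h-\Pi_th\|_2^2)/n_t\big).$$

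Thus, up to $O_P(\varepsilon^2)$ in $L_2$ norm,

$$\hat g_1=\Pi_1f_1,\qquad\hat g_2=\Pi_1f_2,\qquad\hat g_3=\Pi_3(f_3-f_1)+\varepsilon\Pi_3(f_1-f_2).$$

All three sources are therefore estimated to within $O_P(\varepsilon)$. Up to $O_P(\varepsilon)$, the residual function of the target is

$$(I-\Pi_3)(f_4-f_2)+\Pi_3(f_4-f_1)-\varepsilon^{-1}\Pi_3(f_3-f_1).$$

By the three offset assumptions, each term has norm at most $\varepsilon$ outside $S_4$. Since $|S_4|/n=O(\varepsilon^2)$, the target error is also $O_P(\varepsilon)$.

Now use (9) with these sets and vectors, a free parameter $\eta$, and weights $w_t=\vartheta^t$. Fix a design on which the four Gram matrices are invertible. As $\eta\to0$, (1) tends to weighted least squares on the active features. Divide the normal equations for $g_t$ by $w_t$ and let $\vartheta\to0$. They tend to the nonsingular triangular system of the sequential estimator.

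These are limits of linear maps $y\mapsto\hat f$ that do not involve $f$. So for each $n$ we can fix $\vartheta$, and then $\eta$, so that the two maps differ by at most $1/m$ in operator norm with probability $1-o(1)$. Since $|y|=O_P(\sqrt m)$ uniformly over $\mathcal F$, the two estimators differ by $O_P(m^{-1/2})=O_P(\varepsilon)$. ∎
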